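\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xsat}{\textsc{xsat}}
\newcommand{\hamxsat}{\textsc{max hamming xsat}}
\newcounter{prgline}
\newenvironment{program}
 {\begin{list}{\arabic{prgline}}{\usecounter{prgline}
   \setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}
   \setlength{\labelsep}{1em}\setlength{\leftmargin}{2em}}}
 {\end{list}}

\title{Max Hamming Exact Satisfiability in Time Subexponential in the Number of Clauses for Formulae of Sublogarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\hamxsat{} asks for two \xsat{} models that are as far apart as possible. Dahll\"of solved it in polynomial space and time $O(1.8348^n)$, where $n$ is the number of variables, and recent work yields time $2^{o(n)}$. We replace $n$ by the number $m$ of clauses, which can be far smaller. If all but $m^{1+o(1)}$ of the variables occur either $o(\log m)$ times or $\omega(\log n)$ times, then the problem can be solved deterministically in polynomial space and, up to a polynomial factor, in time $2^{o(m)}$. Within the same bounds we find all possible combinations of pairwise distances between any fixed number of models. The result implies time $2^{o(n)}$ for every formula, though not with the best known rate in $n$ alone. The proofs are self-contained.
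\end{abstract}

\section{Introduction}
A user who is offered several solutions to a problem gains little unless they differ from each other. This leads to the task of finding two solutions at maximum Hamming distance. Crescenzi and Rossi \cite{CR} studied its approximability for Boolean constraints, and Angelsmark and Thapper \cite{AT} gave exact algorithms.

The constraints in this paper are those of \xsat, where each clause must contain exactly one true literal. Dahll\"of \cite{Dah} solved \hamxsat{} in polynomial space and time $O(1.8348^n)$ for formulae with $n$ variables. Hoi and Stephan \cite{HS} lowered the time to $O(1.4983^n)$, and Hoi {\em et al.}~\cite{HJS} reached $O(1.3298^n)$ for clauses of length three. In 2026, subexponential algorithms for $k$-SAT were announced \cite{OpenAI,Ant} and then generalized by Gaspers \cite{Gas}. Chen {\em et al.}~\cite{CJZ} deduced that \xsat{} models can be counted in time $2^{O(n\log\log n/\sqrt{\log n})}$. With two copies of the formula and a counter, this bound carries over to \hamxsat. It is the best bound in $n$ that we can derive directly from the literature.

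The number $m$ of clauses is a more demanding measure. Clauses are linear equations, so one can always arrange that $m=O(n)$ \cite{JP}, whereas $n$ need not even be polynomial in $m$. Bj\"orklund and Husfeldt \cite{BH} solve \xsat{} in time $O^*(2^m)$. A good \xsat{} solver does not by itself give distant models, however. If every variable occurs twice and unnegated, the models are the perfect matchings of a graph on $m$ vertices. Then \xsat{} is easy while \hamxsat{} is NP-hard \cite{FGJPS}, and the sieving method of Eiben {\em et al.}~\cite{EKW} takes randomized time $O^*(2^m)$. Koana {\em et al.}~\cite{KKN} and Gaspers \cite{Gas} have recently given subexponential algorithms for covering and weighted packing with sets of fixed size. From the packing algorithm one can derive time $O^*(2^{o(m)})$ for \hamxsat{} when each variable occurs a bounded number of times: use two copies of each clause, and give each variable a private element.

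We present two deterministic polynomial space algorithms, $P$ and $Q$. The first counts the pairs of models at every distance in time $2^{o(m)}$, provided that the formula has length $m^{1+o(1)}$. The second reduces long formulae to short ones, and gives the main result (Theorem~\ref{main}). Let $\log\log m/\log m\le\delta\le 1/2$, and suppose that at most $m^{1+\delta}$ variables occur more than $\delta\log m$ times but at most $\log(n+1)/\delta$ times. Then $Q$ solves \hamxsat{} in time
\[
 O^*\bigl(2^{O(m\sqrt\delta\,\log^{5/2}(1/\delta))}\bigr).
\]
In particular the exponent is $o(m)$ if every variable occurs $o(\log m)$ times, and also for arbitrary formulae with $n\le m^{1+o(1)}$. It is $o(n/\sqrt{\log n})$, and so smaller than that of \cite{CJZ}, for every formula with $m\le n/(\log\log n)^4$. For general formulae we get the exponent $O(n(\log\log n)^3/\sqrt{\log n})$. This improves on \cite{Dah,HS} but not on \cite{CJZ}, and we claim no new rate in $n$ alone.

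Several of the ideas are borrowed. The heart of $P$ is to write a translation of the Boolean cube as a low-degree polynomial in the flips of single bits, plus a correction of low rank. This device is from \cite{OpenAI} (see \cite[Remark 9]{Gas}) and is related to the rigidity bounds of Alman and Williams \cite{AW}. The use of containers to thin out a covering problem is due to Koana {\em et al.}~\cite{KKN}; see also \cite{Gas} and the references there for containers made of heavy elements. What we add is a form of the first idea whose cost is charged to the clauses, and an exchange argument that preserves all distances between several models, at a cost only singly exponential in the number of occurrences of a variable. No theorem of the 2026 papers is used in our proofs.

The algorithms are stated for any fixed number $r$ of models, and report every possible combination of pairwise distances. Hence they also maximize the least distance, or the sum of the distances, among $r$ models.

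Section 2 fixes the notation, Section 3 contains $P$ and $Q$, and Section 4 lists some open questions.

\section{Preliminaries}
A {\em clause} is a set of literals. A {\em formula} $F$ is a set of $m$ clauses, and $n$ is the number of variables occurring in it. The {\em degree} of a variable is the number of clauses containing it or its negation. A variable is {\em mixed} if it occurs with both signs, and {\em pure} otherwise. An {\em x-model} is an assignment that makes exactly one literal of each clause true.

Fix an integer $r\ge2$. The {\em profile} of an $r$-tuple of x-models is the vector $(d_{ii'})_{i<i'}$ of their pairwise Hamming distances. For $r=2$ a profile is a single number, and \hamxsat{} asks for the largest one. Logarithms are binary, and $O^*$ hides a factor polynomial in the size of the input. All constants and polynomials may depend on $r$, but never on $\delta$.

It is convenient to work with matrices. A {\em system} is a 0/1 matrix $A$ with $M$ rows and $N$ nonzero columns, with a mark $\mu_v\in\{0,1\}$ on each column $v$. We identify a column with the set of rows where it has a one. The {\em size} of $A$ is its number of ones. A {\em cover} is a vector $x\in\{0,1\}^N$ with $(Ax)_C=1$ for every row $C$, and it {\em uses} the columns with $x_v=1$. The distance between covers $x$ and $x'$ is $\sum_v\mu_v|x_v-x'_v|$, and profiles are defined as before. They are recorded by the polynomial
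\[
 Z_A=\sum_{\text{covers }x^1,\dots,x^r}\ \prod_{i<i'}z_{ii'}^{d_{ii'}} .
\]

A formula with more than $m$ mixed variables has no x-model, because each mixed variable supplies a true literal to some clause. Any other formula is translated into a system as follows. There is a row for each clause and a column for each literal that occurs. Each mixed variable gets an extra row, with ones in its two columns. Its negative column has mark 0, and all other columns have mark 1. Then $m\le M\le2m$, and the x-models correspond bijectively to the covers, with the same distances.

We use interpolation in the following form. Let $J$ be a set of consecutive integers. As Vandermonde matrices are invertible, there are rationals $\gamma_{h,\lambda}$ with
\begin{equation}\label{interp}
 \sum_{\lambda=1}^{|J|}\gamma_{h,\lambda}\,\lambda^a=
 \begin{cases}1&\text{if }a=h,\\0&\text{otherwise,}\end{cases}
 \qquad a,h\in J .
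\end{equation}
They can be computed in time polynomial in $\max_{a\in J}|a|$. When $h$ and $\lambda$ are vectors, $\gamma_{h,\lambda}$ denotes the product over their coordinates. The coefficient of a monomial $\xi^a$ in $f$ is written $[\xi^a]f$.

\section{Exact Algorithms for \hamxsat}
Both algorithms build on a simple way of computing $Z_A$. Given $x^1,\dots,x^r\in\{0,1\}^N$, write $x_v=(x_v^1,\dots,x_v^r)$. With a new indeterminate $u$, put
\[
 \omega_v(y)=u^{|v|(y_1+\dots+y_r)}\prod_{i<i'}z_{ii'}^{\mu_v|y_i-y_{i'}|}
 \qquad\text{for }y\in\{0,1\}^r .
\]
Then
\begin{equation}\label{basic}
 Z_A=[u^{rM}]\sum_{x^1,\dots,x^r}\ \prod_v\omega_v(x_v)\prod_{i,C}(Ax^i)_C .
\end{equation}
Indeed, the exponent of $u$ is the sum of the $rM$ nonnegative integers $(Ax^i)_C$. If that sum is $rM$, then either all of them are 1 or one of them is 0.

\begin{lemma}\label{simple}
For each $v$ in a set of columns, let $f_v$ map $\{0,1\}^r$ to rational polynomials in a fixed number of indeterminates, given by their full lists of coefficients. Let $\ell_1,\dots,\ell_t$ be rational affine forms in the $x_v^i$. Then
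\[
 \sum_x\prod_vf_v(x_v)\prod_{e=1}^t\ell_e(x)
\]
can be computed in polynomial space and time $O^*(2^t)$. In particular, $Z_A$ can be computed in polynomial space and time $O^*(2^{rM})$.
\end{lemma}

\begin{proof}
By inclusion and exclusion,
\[
 t!\,\ell_1\cdots\ell_t=\sum_{J\subseteq\{1,\dots,t\}}(-1)^{t-|J|}\Bigl(\sum_{e\in J}\ell_e\Bigr)^t .
\]
Fix $J$ and write $\sum_{e\in J}\ell_e=a_0+\sum_va_v(x_v)$. Then
\[
 \frac1{t!}\sum_x\prod_vf_v(x_v)\Bigl(a_0+\sum_va_v(x_v)\Bigr)^t
 =[\xi^t]\,\exp(a_0\xi)\prod_v\sum_yf_v(y)\exp(a_v(y)\xi).
\]
The right side is computed in polynomial time by truncating the series after degree $t$. The last claim follows from (\ref{basic}).
\end{proof}

\subsection{Using a Low-Rank Correction}
Throughout this subsection $M$ exceeds a suitable constant, $\delta$ is rational, and
\begin{equation}\label{short}
 \frac{\log\log M}{\log M}\le\delta\le\frac1{100},
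 \qquad\text{$A$ has size at most $M^{1+\delta}$.}
\end{equation}
The plan is to break the sum in (\ref{basic}) into independent parts, each with so few affine forms that Lemma~\ref{simple} is fast. The first step is to replace $A$ by a matrix that only connects nearby points of a cube. Put
\[
 d=\lfloor(\log M)/8\rfloor,\qquad K=2^d,\qquad
 w=\bigl\lceil\sqrt{2d(2+4\delta\log M)}\,\bigr\rceil=O(d\sqrt\delta).
\]

\begin{lemma}\label{split}
In polynomial time one can give each row and column of $A$ a label in $\{0,1\}^d$, and find rational matrices with $A=A_0+UV$, such that
\begin{enumerate}
\item no label is given to more than $2M/K$ rows,
\item if $A_0(C,v)\ne0$, then the labels of $C$ and $v$ differ in at most $w$ positions,
\item $V$ has entries in $\{-1,0,1\}$ and has $\rho\le3M^{1-3\delta}$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=M^{1+\delta}$ and $\Lambda=M^{4\delta}$. We build $UV$ as a sum of rank-one terms. At most $M^{1-3\delta}$ rows have more than $\Lambda$ ones. Make each of them a term and replace it by zeros, and then do the same for the columns. Call the remaining matrix $A_1$.

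{\em The labels.} Label the rows and the columns by two independent functions, each drawn from a family of polynomial size whose values are uniform and pairwise independent. (Affine maps of a binary field, truncated to $d$ bits, will do.) A one of $A_1$ has {\em type} $(p,q)$ if its row has label $p$ and its column has label $q$. Let $n_{pq}$ count the ones of type $(p,q)$, and let $n_p$ count the rows with label $p$. Their expectations are at most $E/K^2$ and $M/K$.

Two ones that share neither a row nor a column have independent types. Each one shares a row or column with at most $2\Lambda$ ones, itself included. Hence the variance of $n_{pq}$ is at most $2\Lambda E/K^2$. The variances of all the $n_{pq}$ and $n_p$ therefore add up to at most $2\Lambda E+M\le3M^{1.05}$. So for some pair of functions, all these numbers are within $2M^{0.53}\le M/K^2$ of their expectations. By trying all pairs we find one with $n_{pq}\le2E/K^2$ and $n_p\le2M/K$ throughout.

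{\em Translations.} For $a\in\{0,1\}^d$, let $T_a$ be the $K\times K$ matrix with ones at the positions $(p,p\oplus a)$. Number the ones of each type. For $1\le e\le2E/K^2$, define 0/1 matrices $G_{a,e}$ and $H_{a,e}$ as follows: if the $e$th one of type $(p,p\oplus a)$ exists and lies at $(C,v)$, then $G_{a,e}(C,p)=H_{a,e}(p\oplus a,v)=1$. All other entries are zero. Then
\begin{equation}\label{layers}
 A_1=\sum_{a,e}G_{a,e}T_aH_{a,e}.
\end{equation}
Note that $G_{a,e}$ joins a row only to its own label, and $H_{a,e}$ does the same for a column.

{\em The correction.} Let $B_a=\sum(I-T_o)/2$, where $o$ ranges over the unit vectors with $o\le a$. The $K$ orthogonal vectors $\chi_y(p)=(-1)^{y\cdot p}$ are eigenvectors of $B_a$ and of $T_a$, with eigenvalues $|y\wedge a|$ and $(-1)^{|y\wedge a|}$, where $|\cdot|$ counts ones. Choose a rational polynomial $\varphi_a$ of degree at most $w$ with $\varphi_a(t)=(-1)^t$ for all integers $t$ within $w/2$ of $|a|/2$. There are at most $w+1$ such integers. Now
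\[
 T_a=\varphi_a(B_a)+\frac1K\sum_y\bigl((-1)^{|y\wedge a|}-\varphi_a(|y\wedge a|)\bigr)\chi_y\chi_y^{\mathsf T}.
\]
By Hoeffding's inequality, the last sum has at most $2K\exp(-w^2/(2d))\le KM^{-4\delta}/2$ nonzero terms.

Substitute this into (\ref{layers}) and let $A_0=\sum_{a,e}G_{a,e}\varphi_a(B_a)H_{a,e}$. Claim 2 holds because each factor $B_a$ changes at most one bit. What remains is a sum of at most $K\cdot(2E/K^2)\cdot KM^{-4\delta}/2=M^{1-3\delta}$ terms of rank at most one. Their right factors $\chi_y^{\mathsf T}H_{a,e}$ have entries in $\{-1,0,1\}$, since $H_{a,e}$ has at most one nonzero entry per column. The terms removed at the start have 0/1 right factors, so claim 3 follows.
\end{proof}

Some more notation is needed for the algorithm. Let $c=\lceil\log(1/\delta)\rceil$, which is at most $d$. Choose $g=\lfloor d/c\rfloor$ disjoint {\em blocks} of $c$ label positions, and give block $j$ an indeterminate $s_j$. Let $D(C,v)$ be the set of blocks on which the labels of $C$ and $v$ differ. A {\em token} is a pair $\tau=(i,C)$ with $1\le i\le r$ and $C$ a row.

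We will sum over the possible values $h^i\in\{-N,\dots,N\}^\rho$ of the vectors $Vx^i$. For $h=(h^1,\dots,h^r)$ and $\lambda\in\{1,\dots,2N+1\}^{r\times\rho}$, define
\begin{align*}
 \ell_{(i,C)}&=(Uh^i)_C+\sum_vA_0(C,v)\,x_v^i\prod_{j\in D(C,v)}s_j,\\
 \omega_v^\lambda(y)&=\omega_v(y)\prod_{i=1}^r\prod_{e=1}^\rho\lambda_{i,e}^{V(e,v)y_i}.
\end{align*}

A block $j$ divides the rows and columns into {\em parts} $p\in\{0,1\}^c$, according to their labels on that block. The {\em home} of a token is the part of its row. Write $\ell_\tau=\sum_p\ell_{\tau,p}$, where $\ell_{\tau,p}$ collects the terms whose columns lie in part $p$, and the constant term goes to the home of $\tau$. A {\em placement} $\beta$ maps the tokens to parts, and it {\em moves} the tokens that it does not map to their homes. Finally, let
\[
 \Psi_p(s)=\sum_{(x_v)_{v\in p}}\ \prod_{v\in p}\omega_v^\lambda(x_v)\prod_{\tau:\,\beta(\tau)=p}\ell_{\tau,p}.
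\]
This also depends on $h$, $\lambda$, $j$ and $\beta$. Below, $\gamma$ and $\gamma'$ are the numbers from (\ref{interp}) for $J=\{-N,\dots,N\}$ and $J=\{0,\dots,rM\}$, respectively.

\begin{program}
\item {\bf algorithm} $P(A,\delta)$
\item Compute the labels, $A_0$, $U$ and $V$ of Lemma~\ref{split}; $ans:=0$
\item {\bf for} all $h$ and $\lambda$ {\bf do}
\item \quad {\bf for} all $\kappa\in\{0,\dots,rM\}^g$ with $\kappa_1+\dots+\kappa_g\le wrM$ {\bf do}
\item \qquad Let $j$ be the first block for which $\kappa_j$ is smallest
\item \qquad {\bf for} all $\sigma\in\{1,\dots,rM+1\}^g$ {\bf do}
\item \qquad\quad {\bf for} all placements $\beta$ for block $j$ that move exactly $\kappa_j$ tokens {\bf do}
\item \qquad\qquad Compute $\Psi_p(\sigma)$ for every part $p$ by Lemma~\ref{simple}
\item \qquad\qquad $ans:=ans+\gamma_{h,\lambda}\,\gamma'_{\kappa,\sigma}\prod_p\Psi_p(\sigma)$
\item {\bf return} $[u^{rM}]\,ans$
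\end{program}

\begin{theorem}\label{Pcorrect}
Under the assumptions (\ref{short}), $P(A,\delta)$ returns $Z_A$.
\end{theorem}

\begin{proof}
Let $\Phi_{h,\lambda}(s)=\sum_x\prod_v\omega_v^\lambda(x_v)\prod_\tau\ell_\tau$. We follow the loops from the inside out.

\noindent{\bf Lines 7--9:} Expand each $\ell_\tau$ into its summands $\ell_{\tau,p}$. Different parts share no columns, so $\Phi_{h,\lambda}=\sum_\beta\prod_p\Psi_p$, with the sum taken over all placements. The form $\ell_{\tau,p}$ is free of $s_j$ if $p$ is the home of $\tau$, and otherwise it is homogeneous of degree one in $s_j$. Hence the placements of Line 7 give exactly the terms of $\Phi_{h,\lambda}$ that have degree $\kappa_j$ in $s_j$.

\noindent{\bf Line 6:} The degree of $\Phi_{h,\lambda}$ in each of $s_1,\dots,s_g$ is at most $rM$. By (\ref{interp}), the sum over $\sigma$ with weights $\gamma'_{\kappa,\sigma}$ therefore yields $[s^\kappa]\Phi_{h,\lambda}$.

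\noindent{\bf Line 4:} By Lemma~\ref{split}, each $\ell_\tau$ has total degree at most $w$ in $s$. Thus every monomial is visited, and the coefficients add up to $\Phi_{h,\lambda}(1,\dots,1)$.

\noindent{\bf Line 3:} We have $\prod_v\omega_v^\lambda(x_v)=\prod_v\omega_v(x_v)\prod_{i,e}\lambda_{i,e}^{(Vx^i)_e}$, and $|(Vx^i)_e|\le N$. By (\ref{interp}), the sum over $\lambda$ with weights $\gamma_{h,\lambda}$ keeps precisely those $x$ with $Vx^i=h^i$ for all $i$. For such $x$, and $s=(1,\dots,1)$, the form $\ell_{(i,C)}$ equals $(Ax^i)_C$. Summing over $h$ gives the sum in (\ref{basic}).
\end{proof}

\begin{theorem}\label{Ptime}
Under the assumptions (\ref{short}), $P(A,\delta)$ runs in polynomial space and time $2^{O(M\sqrt\delta\,\log^2(1/\delta))}$.
\end{theorem}

\begin{proof}
We have $N\le M^2$ and $M^\delta\ge\log M$. So there are $(2N+1)^{2r\rho}=2^{O(M/\log^2M)}$ pairs $(h,\lambda)$. There are $2^{O(\log^2M)}$ pairs $(\kappa,\sigma)$. Both numbers are within the bound.

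Since $g\ge d/(2c)$, the block chosen in Line 5 satisfies
\[
 \kappa_j\le wrM/g=O(c\sqrt\delta\,M).
\]
The number of placements in Line 7 is thus at most
\[
 \binom{rM}{\kappa_j}2^{c\kappa_j}\le(1+2^{-c})^{rM}\,2^{2c\kappa_j}=2^{O(c^2\sqrt\delta\,M)} .
\]
A part contains at most $2M/2^c\le2\delta M$ rows, so it receives at most $2r\delta M+\kappa_j$ tokens. By Lemma~\ref{simple}, Line 8 takes time $2^{O(c\sqrt\delta\,M)}$, however many columns the parts contain.

Only the loop variables, $ans$ and the data of Lines 2 and 8 are stored. Every coefficient that arises is a sum of at most exponentially many products, each of polynomially many factors. The factors come from one list of polynomial length: the entries of $A_0$ and $U$, the numbers in (\ref{interp}), and polynomially bounded integers and their inverses. The coefficients therefore have a common denominator, and numerators, of polynomial length.
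\end{proof}

\subsection{Using Containers}
We turn to formulae that are too long for $P$. Let $m\ge16$ and $\log\log m/\log m\le\delta\le1/2$. A variable is {\em critical} if its degree is greater than $\delta\log m$ and at most $\log(n+1)/\delta$. The assumption of this subsection is that
\begin{equation}\label{few}
 \text{at most $m^{1+\delta}$ variables of $F$ are critical.}
\end{equation}
It remains true when $\delta$ is increased, so we round $\delta$ up to a power of two.

Let $A$ be the system of $F$, and put $k=\lfloor\delta\log m\rfloor\ge1$. The column of a pure variable is {\em rare} if it has at most $k$ ones. It is {\em frequent} if it is not rare and has more than $\log(n+1)/\delta$ ones. Every other column belongs to a critical or a mixed variable, so there are at most $m^{1+\delta}+2m\le3M^{1+\delta}$ of them. Such a column is {\em short} if it has at most $\log^2M$ ones, and {\em long} otherwise.

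The short columns will simply be kept. A cover uses so few frequent and long columns that they can be guessed. The difficulty lies with the rare columns, and we will show that a small selection of them, a container, suffices for any given profile.

A tuple of $r$ covers uses at most $r$ copies of any column, and all rare columns have mark 1. We may therefore delete rare columns until no $r+1$ of them are equal, without losing a profile. Assume that this has been done. Number the rare columns $1,\dots,N'$, where $N'\le r(M+1)^k=2^{O(\log^2M)}$. Put
\[
 b=\lceil\delta M/k\rceil,\quad t=kb,\quad L=(4^{r+2}/\delta)^k,\quad
 \delta'=\delta\,(2r+5+\log(1/\delta)).
\]
Note that $\delta M\le t\le2\delta M$ and $M^\delta\ge\log M$.

We need a family $\mathcal R$ of sets of rare columns with the following {\em separation property}: if $Y$ and $Y'$ are disjoint and $|Y|+|Y'|\le rt$, then some $R\in\mathcal R$ contains $Y$ and avoids $Y'$. We use the powering construction of Alon {\em et al.}~\cite{AGHP}. Let $l=rt+\lceil\log(N'+1)\rceil$. For all $\alpha,\alpha'$ in the field with $2^l$ elements, read as bit vectors, take the set $\{v:\langle\alpha^v,\alpha'\rangle\equiv1\pmod 2\}$. A nonempty sum of distinct powers $\alpha^v$ vanishes for at most $N'$ values of $\alpha$. Hence every nonempty parity of the membership bits has bias at most $N'/2^l<2^{-rt}$. By Fourier inversion, every pattern on at most $rt$ columns has positive probability.

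An {\em index} is a triple $(S,a,R)$, where $S$ is a set of at most $t$ rows, $0\le a\le b$ and $R\in\mathcal R$. Among the sets of exactly $a$ columns of $R$ that partition $S$, let $B(S,a,R)$ be the one with the smallest {\em value} $\sum_v2^v$, if there is any. A set of this form is called {\em listed}. For a set $Y$ of rare columns, let $\nu(Y)$ be the number of indices for which $B(S,a,R)$ exists and contains $Y$. The {\em container} of a listed set $Y$ is
\[
 T(Y)=\{v:\ \nu(Y\cup\{v\})\ge\nu(Y)/L\}.
\]
A {\em pattern} is a nonempty subset $\pi$ of $\{1,\dots,r\}$. The algorithm below returns a set of profiles, which is empty if $F$ has no x-model.

\begin{program}
\item {\bf algorithm} $Q(F,\delta)$
\item {\bf if} $F$ has more than $m$ mixed variables {\bf then return} $\emptyset$
\item Build the system $A$ and delete surplus copies of rare columns
\item {\bf if} $\delta'>1/100$ or $m$ is below a suitable constant {\bf then}
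\item \quad compute $Z_A$ by Lemma~\ref{simple} and {\bf return} the profiles occurring in it
\item $ans:=\emptyset$
\item {\bf for} every choice of a listed set $Y_\pi$ for each pattern $\pi$ {\bf do}
\item \quad {\bf for} all sets $W_1,\dots,W_r$, each consisting of pairwise disjoint columns that are frequent or long, {\bf do}
\item \qquad Let $A'$ consist of the short columns, the sets $T(Y_\pi)$ and the sets $W_i$
\item \qquad Add to $ans$ the profiles occurring in $P(A',\delta')$
\item {\bf return} $ans$
\end{program}

The correctness rests on two lemmas. For a single cover, one could exchange any group of its columns for the cheapest partition of the same rows. With several covers, such an exchange may bring in a column that another cover uses, and so change the distances. The family $\mathcal R$ is there to prevent this.

\begin{lemma}\label{exchange}
Every profile of $A$ is attained by covers $x^1,\dots,x^r$ with the following property. For a pattern $\pi$, let $X_\pi$ be the set of rare columns $v$ with $\{i:x_v^i=1\}=\pi$. Then every subset of $X_\pi$ with at most $b$ members is listed.
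\end{lemma}

\begin{proof}
Among the tuples with the given profile, choose one for which the set of all used rare columns has the smallest value. Let $Y\subseteq X_\pi$ with $|Y|\le b$. The columns of $Y$ belong to a common cover, so they partition a set $S$ of at most $kb=t$ rows.

Let $Y'$ be the set of used rare columns that are contained in $S$ and do not belong to $Y$. Each cover uses at most $|S|$ columns contained in $S$. Hence $|Y|+|Y'|\le rt$, and some $R\in\mathcal R$ contains $Y$ and avoids $Y'$. The set $B=B(S,|Y|,R)$ exists, and its value is at most that of $Y$. Each column of $B$ is either in $Y$ or used by none of the covers.

Replace $Y$ by $B$ in every cover $x^i$ with $i\in\pi$. The result is again a tuple of covers. The columns of $B$ now have pattern $\pi$, those of $Y\setminus B$ are unused, and nothing else has changed. As $|B|=|Y|$ and rare columns have mark 1, the profile is the same. By the choice of the tuple, $B$ cannot have a smaller value than $Y$. Distinct sets have distinct values, so $B=Y$.
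\end{proof}

\begin{lemma}\label{container}
Let $M$ exceed a suitable constant. There are fewer than $L^b$ indices, and every container has at most $bL$ members. If $X$ is a set of rare columns and all its subsets with at most $b$ members are listed, then $X\subseteq T(Y)$ for some listed $Y$.
\end{lemma}

\begin{proof}
There are at most $(3M/t)^t\le(3/\delta)^t$ choices of $S$, and $|\mathcal R|\le4^l\le4^{rt+1}(N'+1)^2$. Since $t\ge M/\log M$, we have $4(b+1)(N'+1)^2\le2^t$. The number of indices is therefore at most $(6\cdot4^r/\delta)^t<L^b$.

A listed set has at most $b$ members, so $\sum_v\nu(Y\cup\{v\})\le b\,\nu(Y)$. If $Y$ is listed, then $\nu(Y)>0$, and it follows that $|T(Y)|\le bL$.

For the last claim, start with $Y=\emptyset$. As long as $X\not\subseteq T(Y)$, add a member of $X\setminus T(Y)$ to $Y$. This member is new, because $Y\subseteq T(Y)$, and adding it divides $\nu(Y)$ by more than $L$. After $b$ steps we would have $\nu(Y)<1$, although $Y$ is listed. So the process stops earlier, at a listed set $Y$ with $X\subseteq T(Y)$.
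\end{proof}

\begin{theorem}\label{Qcorrect}
Under the assumption (\ref{few}), $Q(F,\delta)$ returns the set of all profiles of $r$-tuples of x-models of $F$. For $r=2$ it thus solves \hamxsat.
\end{theorem}

\begin{proof}
Lines 2--5 have already been justified. Next we check that $P$ is applicable in Line 10. By Lemma~\ref{container}, the size of $A'$ is at most
\[
 3M^{1+\delta}\log^2M+2^rkbL+rM .
\]
Here $kb\le M$, $\log^2M\le M^{2\delta}$ and $L\le M^{\delta'-\delta}$. The size is thus at most $(3+2^r+r)M^{1+\delta'-\delta}$, which is at most $M^{1+\delta'}$ for large $M$. Also $\log\log M/\log M\le\delta'\le1/100$. Hence (\ref{short}) holds for $A'$ and $\delta'$.

{\em For soundness:} Covers of $A'$, extended by zeros, are covers of $A$ at the same distances.

{\em For completeness:} Given a profile, take the covers of Lemma~\ref{exchange}. By Lemma~\ref{container}, each $X_\pi$ lies in $T(Y_\pi)$ for some listed $Y_\pi$. Let $W_i$ be the set of frequent and long columns used by $x^i$. For these choices $A'$ contains every used column, and by Theorem~\ref{Pcorrect} the profile is added to $ans$.
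\end{proof}

Models with a reported profile can be found by polynomially many further calls to $P$. For one column $v$ of $A'$ after another, set $\omega_v$ to zero at all arguments but one, chosen so that the coefficient of the profile stays positive. Equation (\ref{basic}) then counts the tuples that agree with these choices, and the proofs of Theorems \ref{Pcorrect} and \ref{Ptime} are unchanged.

\begin{theorem}\label{main}
Let $F$ have $n$ variables and $m\ge16$ clauses, and let $\log\log m/\log m\le\delta\le1/2$. Suppose that at most $m^{1+\delta}$ variables have degree greater than $\delta\log m$ and at most $\log(n+1)/\delta$. Then $Q$ solves \hamxsat{} for $F$, and finds all profiles for any fixed $r$, in polynomial space and time
\[
 O^*\bigl(2^{O(m\sqrt\delta\,\log^{5/2}(1/\delta))}\bigr).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{Qcorrect}, only the time and space remain to be bounded. Recall that $M\le2m$. The rounding of $\delta$ increases the exponent by at most a constant factor.

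\noindent{\bf Lines 2--5:} Lines 2 and 3 take polynomial time. If Line 5 is reached, then $m$ is bounded or $\delta$ is at least a positive constant. In both cases $O^*(2^{rM})$ is within the bound.

\noindent{\bf Line 7:} We run through all choices of one index for each pattern. There are at most $L^{b2^r}=2^{O(\delta M\log(1/\delta))}$ of them. The field defining $\mathcal R$ can be found by exhaustive search in time $2^{O(l)}$ and polynomial space.

To compute $B(S,a,R)$, first test whether $a$ of the columns of $R$ partition $S$. This takes time $O^*(2^t)$ by (\ref{basic}) and Lemma~\ref{simple}, applied to a single cover of the rows in $S$ by the columns of $R$ contained in $S$, with an indeterminate that counts the columns used. If the answer is yes, go through the columns in decreasing order and delete each one whose removal keeps the answer positive. What remains is $B(S,a,R)$.

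\noindent{\bf Line 8:} A set $W_i$ contains at most $\delta m/\log(n+1)$ frequent columns, which can be chosen in at most $2^{\delta m}$ ways. It contains at most $M/\log^2M$ of the at most $3M^2$ long columns, which gives $2^{O(M/\log M)}$ choices. So there are $2^{O(\delta M)}$ iterations.

\noindent{\bf Line 9:} Each number $\nu(Y)$ is found by one pass over the indices, recomputing the listed sets as they are needed. The containers thus take polynomial space and time $O^*(L^b2^t)$.

\noindent{\bf Line 10:} We have $\delta\le\delta'=O(\delta\log(1/\delta))$. By Theorem~\ref{Ptime}, a call to $P$ takes polynomial space and time $2^{O(M\sqrt\delta\,\log^{5/2}(1/\delta))}$. This exponent dominates all the others.
\end{proof}

\begin{corollary}
\hamxsat{} can be solved in polynomial space and time $O^*(2^f)$, where
\begin{enumerate}
\item $f=o(m)$ if all but $m^{1+o(1)}$ variables have degree $o(\log m)$ or $\omega(\log n)$,
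\item $f=o(n/\sqrt{\log n})$ for all formulae with $m\le n/(\log\log n)^4$,
\item $f=O(n(\log\log n)^3/\sqrt{\log n})$ for all formulae.
\end{enumerate}
\end{corollary}

\begin{proof}
For claim 1, use the smallest admissible power of two $\delta$ that satisfies (\ref{few}). It tends to zero.

For the other claims, note that a unit clause on a new variable changes no distance. In claim 2, add such clauses until $m=\lceil n/(\log\log n)^4\rceil$. In claim 3, first use Gaussian elimination to select at most $n+1$ clauses whose equations imply the others \cite{JP}. Keep these, and one further clause for each variable so that it still occurs. Then add unit clauses until $m=2n+1$.

In both cases the new formula has at most $m\log m$ variables for large $n$. Hence Theorem~\ref{main} applies with $\delta=\log\log m/\log m$, and the exponent is $O(m(\log\log m)^3/\sqrt{\log m})$.
\end{proof}

\section{Conclusions}
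All distances between a fixed number of x-models can be found in polynomial space and in time subexponential in the number of clauses, unless many variables are critical. For formulae of size polynomial in $m$, the only remaining obstacle is a large number of variables of degree $\Theta(\log m)$. We do not know whether it can be removed. Two further questions are left open. The first is whether the pairs of models can also be counted for long formulae; the exchange in Lemma~\ref{exchange} preserves the profiles but not their multiplicities. The second is whether time $2^{O(n/\sqrt{\log n})}$ is possible for all formulae, including those with $m$ close to $n$.

\end{document}
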